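\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CON}{\mathcal{CON}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Symmetry of optimal completely orthogonal approximations]{Optimal completely orthogonal approximations to complex symmetric tensors are symmetric when the order is large relative to the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a theorem of Banach, every symmetric tensor has a symmetric optimal rank-one approximation. Mickelin and Karaman showed, using a real tensor, that this fails for completely orthogonal approximations of higher rank. We prove that over the complex numbers the theorem does extend when the order is large. There is an absolute constant $C$ such that, for $d\ge Cr$, every optimal completely orthogonal rank-$r$ approximation of a complex symmetric tensor of order $d$ is symmetric, in every dimension. If the non-zero coefficients of the approximation lie within a factor $L$ of each other, then $d\ge CL\sqrt r$ suffices. The square root is optimal: for all large $d$, we construct counterexamples with comparable coefficients and rank of order $d^2$. Finally, for every rank, imposing symmetry on such an approximation reduces the captured squared norm by a factor of at most $1+C/d$.
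\end{abstract}

\maketitle

\section{Introduction}
Let $T$ be a tensor of order $d$ with $n\times\dots\times n$ entries. A natural analogue of the truncated singular value decomposition of $T$ is a solution of
\begin{equation}\label{eq:problem}
\min\Bigl\{\Bigl\|T-\sum_{k=1}^r\sigma_k\bigotimes_{j=1}^d u_{kj}\Bigr\| : u_{1j},\dots,u_{rj}\text{ are orthonormal for each }j\Bigr\}.
\end{equation}
This is the completely orthogonal rank-$r$ approximation problem \cite{kolda,chensaad}. In applications such as independent component analysis \cite{comon}, the tensor is symmetric and one optimizes over a single orthonormal family in place of $d$ families. For $r=1$, this restriction is justified by a theorem of Banach \cite{banach}.

Mickelin and Karaman \cite{mk} asked whether it is also justified for $r>1$. They gave a positive answer for $n=2$, and a counterexample over $\mathbb R$ with $d=n=r=3$. This article shows that over $\CC$ the answer is positive for every fixed rank and all dimensions $n$, as soon as the order exceeds a constant multiple of the rank. In that range, \emph{every} minimizer is symmetric.

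\subsection{Related work}
For $r=1$ and $d\ge3$, H\"ubener et al.\ \cite{hubener} proved that the optimal approximation of a complex symmetric tensor is necessarily symmetric. Carando and Rodr\'iguez \cite{carando} determined, over both fields, the tuples at which a symmetric multilinear form can attain its norm, and deduced a stability statement for each fixed order. We need a quantitative version of their complex result, with exponential decay in the order.

For higher rank, symmetry of an optimizer is known for matrices, for tensors that are themselves completely orthogonally decomposable \cite{zhanggolub}, and for $n=2$ \cite{mk}. In the last setting, Neven et al.\ \cite{neven} proved the related fact that the overlap of two symmetric multiqubit states under local unitary transformations is maximized by identical transformations. Symmetric optimizers also exist if all factors of different terms are required to be orthogonal, including factors in different modes \cite{mk}. Friedland and Stawiska \cite{fs} considered the question without orthogonality constraints. We know of no earlier triple $(d,n,r)$ with $d,n\ge3$ and $r\ge2$ for which \eqref{eq:problem} was shown to have a symmetric minimizer for every symmetric $T$.

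The completely orthogonal counterexample in \cite{mk} depends on the field. It is the tensor of the cubic form $x_1x_2x_3$. Over $\CC$, all three columns of the unitary Fourier matrix maximize the modulus of this form on the unit sphere. By Banach's theorem, they give a symmetric optimal approximation of rank three.

\subsection{Contributions}
All our results concern completely orthogonal approximation of complex symmetric tensors. Let $Y$ be a minimizer of \eqref{eq:problem}, and let $\sigma_{\min}$ be the smallest modulus of a non-zero coefficient. Our main result, Theorem~\ref{thm:exact}, is that $Y$ is symmetric whenever
\begin{equation}\label{eq:criterion}
d\ge C_0\min\{r,\ \|Y\|/\sigma_{\min}\},
\end{equation}
where $C_0$ is an absolute constant. The tensor $T$ need not be generic or close to a decomposable tensor.

When the coefficients are comparable, \eqref{eq:criterion} permits ranks of order $d^2$. Theorem~\ref{thm:counter} shows that symmetry can fail at that order, so the second alternative in \eqref{eq:criterion} is sharp up to the constant. Even then, little is lost. Theorem~\ref{thm:loss} shows that, for all $r$ and $n$, the optimal symmetric approximation captures a fraction $1-O(1/d)$ of $\|Y\|^2$.

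Two limitations should be stated. The constant $C_0$ is not optimized, so we obtain no exact statement for small orders such as $d=3$ or $4$. Also, when the coefficients are unrestricted, we only locate the first rank at which symmetry can fail between constant multiples of $d$ and $d^2$.

The proof compares two estimates of the loss caused by copying the factors of one mode into another. The Lagrange multipliers of \eqref{eq:problem} bound this loss from below. The symmetry of $T$, together with complex analyticity, bounds it from above and gains a factor $1/d$.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:aux} derives consequences of global optimality that hold for all complex tensors. Section~\ref{sec:main} applies them to symmetric tensors and constructs the counterexamples.

\section{Notation and definitions}\label{sec:notation}
Throughout, $d\ge3$ and $1\le r\le n$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences. We write $|x|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the Frobenius norm of a matrix or tensor. The symbol $\avg$ denotes the average over all values of the indicated indices in $\{1,\dots,d\}$, and $\E$ denotes the mean over a circle, by default the unit circle.

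The space of symmetric tensors is $S^d(\CC^n)$. We identify a tensor $T$ with the multilinear form $T(x_1,\dots,x_d)=\langle x_1\otimes\dots\otimes x_d,T\rangle$. The \emph{spectral norm} of a multilinear form on a Hilbert space is its largest modulus on unit vectors. A \emph{frame} is an $n\times r$ matrix with orthonormal columns, and a \emph{contraction} is a matrix of operator norm at most one.

Let $\CON_r$ be the set of approximants allowed in \eqref{eq:problem}. Absorbing phases into the factors, we always take $\sigma_k\ge0$. For fixed frames $X_1,\dots,X_d$, the optimal coefficients give squared error $\|T\|^2-\Phi_T(X_1,\dots,X_d)$, where
\[
\Phi_T(X_1,\dots,X_d)=\sum_{k=1}^r|T(X_1e_k,\dots,X_de_k)|^2 .
\]
The unrestricted and symmetric \emph{gains} are the maxima over frames
\[
G_r(T)=\max\Phi_T(X_1,\dots,X_d),\qquad G_r^{\rm sym}(T)=\max\Phi_T(X,\dots,X).
\]
Both maxima are unchanged if frames are replaced by contractions. To see this, write a contraction as $V\diag(z)W^*$, with $V$ a frame and $W$ unitary. The objective is subharmonic in each $z_k$, so its maximum over $|z_k|\le1$ is attained with all $|z_k|=1$.

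Every symmetric member of $\CON_r$ has the form $\sum_k\sigma_kv_k^{\otimes d}$ with orthonormal $v_k$ \cite[Section 4.1]{mk}. Thus a symmetric optimal approximation exists exactly when $G_r(T)=G_r^{\rm sym}(T)$.

\section{Optimality conditions for orthogonal approximations}\label{sec:aux}
In this section, $T\ne0$ is any complex tensor and $Y=\sum_{k=1}^r\sigma_k\bigotimes_j u_{kj}$ is an optimal approximation. Discarding zero terms and decreasing $r$ preserves optimality, so we assume that all $\sigma_k>0$. Let $U_j$ be the frame with columns $u_{kj}$, and put
\[
a_k=\sigma_k^2,\qquad A=\diag(a_1,\dots,a_r),\qquad N=\sum_ka_k=\|Y\|^2.
\]
Define $F_k(X_1,\dots,X_d)=\sigma_kT(X_1e_k,\dots,X_de_k)$ and $F=\sum_kF_k$. Then $F_k(U_1,\dots,U_d)=a_k$. By optimality and Cauchy--Schwarz,
\begin{equation}\label{eq:opt}
\sum_k|F_k(X_1,\dots,X_d)|\le N\qquad\text{for all contractions }X_1,\dots,X_d.
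\end{equation}
We may multiply $u_{k1},\dots,u_{kd}$ by phases with product one. The results of this section hold for every such choice.

Write $F[j\leftarrow X]$ for the value of $F$ at $(U_1,\dots,U_d)$ with $U_j$ replaced by $X$. The first assertion below is the usual polar form of the first-order conditions; compare \cite{chensaad}.

\begin{lemma}\label{lem:mult}
There are positive semidefinite matrices $\Lambda_j$, each with diagonal $(a_1,\dots,a_r)$, such that $F[j\leftarrow X]=\tr(\Lambda_jU_j^*X)$. If $X$ is a frame and $D=X-U_j$, then
\begin{align}
2\bigl(N-\Re F[j\leftarrow X]\bigr)&=\tr(D\Lambda_jD^*),\label{eq:right}\\
\tr(D^*U_j\Lambda_jU_j^*D)&\le\tr(D\Lambda_jD^*).\label{eq:left}
\end{align}
\end{lemma}
\begin{proof}
Write $F[j\leftarrow X]=\tr(B^*X)$, with singular value decomposition $B=\sum_l s_lp_lq_l^*$ and $s_l>0$. Since $U_j$ maximizes the real part over contractions, $U_jq_l=p_l$. Hence $B=U_j\Lambda_j$ with $\Lambda_j=\sum_ls_lq_lq_l^*$. Taking $X=U_je_ke_k^*$ identifies the diagonal. Equation~\eqref{eq:right} follows from $D^*D=2I-U_j^*X-X^*U_j$. Finally, $U_j^*D=-D^*X$, so $U_j^*DD^*U_j\preceq D^*D$. This gives \eqref{eq:left}.
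\end{proof}

We use global optimality through the following polynomial cases of Carath\'eodory's inequality and Julia's lemma.

\begin{lemma}\label{lem:julia}
Let $\varphi$ be a polynomial with $\Re\varphi\ge0$ on the closed unit disc. Then $|\varphi'(0)|\le2\Re\varphi(0)$. If also $\varphi(1)=0$ and $\beta=-\Re\varphi'(1)$, then
\[
\E\,\frac{\Re\varphi(e^{\ii\theta})}{1-\cos\theta}=\beta,\qquad \Re\varphi(0)\le2\beta .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\varphi'(0)=2\E[e^{-\ii\theta}\Re\varphi(e^{\ii\theta})]$. For the second, write $\varphi(z)=\sum_p\varphi_p(z^p-1)$, symmetrize the integrand under $\theta\mapsto-\theta$, and use $\E[(1-\cos p\theta)/(1-\cos\theta)]=p$. The last claim follows from $1-\cos\theta\le2$.
\end{proof}

Fix an index $k$ and suppress it from the following notation:
\begin{equation}\label{eq:local}
\begin{gathered}
t=T/\sigma_k,\qquad u_j=u_{kj},\qquad \pi_j=I-u_ju_j^*,\\
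h_j(x)=x^*U_j\Lambda_jU_j^*x/a_k,\qquad g_j(x)=|\pi_jx|^2+h_j(\pi_jx).
\end{gathered}
\end{equation}
Thus $t(u_1,\dots,u_d)=1$, $h_j(u_j)=1$ and $g_j(u_j)=0$. We write $t[j\leftarrow x]$ for the value obtained by replacing $u_j$ with $x$. The spectral norm of $t$ can be arbitrarily large. The next lemma controls its growth in terms of the multipliers.

\begin{lemma}\label{lem:growth}
For unit vectors $v_j$ and arbitrary vectors $x_j$,
\begin{align}
|t(v_1,\dots,v_d)|&\le C\Bigl(1+\sum_jg_j(v_j)\Bigr)^2,\label{eq:growth}\\
\Bigl|\sum_jt[j\leftarrow\pi_jx_j]\Bigr|&\le C\Bigl(\sum_jg_j(x_j)\Bigr)^{1/2}.\label{eq:first}
\end{align}
\end{lemma}
\begin{proof}
After changing the phase of $v_j$, write $v_j=c_ju_j+s_jw_j$. Here $c_j,s_j\ge0$, and $w_j$ is a unit vector orthogonal to $u_j$, or zero if $s_j=0$. Put
\[
q(\zeta)=t(c_1u_1+\zeta s_1w_1,\dots,c_du_d+\zeta s_dw_d).
\]
The matrices $X_j(z)=\bigl(I-(1-z)(1-c_j)w_jw_j^*\bigr)U_j$ are contractions for $|z|\le1$, with $k$th column $u_j$. Apply Lemma~\ref{lem:julia} to $N-F(X_1(z),\dots,X_d(z))$. Since $1-c_j\le s_j^2$, we obtain
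\begin{equation}\label{eq:shrink}
\Re\sum_{l\ne k}F_l(X_1(0),\dots,X_d(0))\ge N-a_k-2a_k\sum_jh_j(s_jw_j).
\end{equation}

For $|\zeta|=1$, let $O_j(\zeta)$ be the unitary map that sends $u_j$ to $c_ju_j+\zeta s_jw_j$, sends $w_j$ to $c_jw_j-\bar\zeta s_ju_j$, and fixes their orthogonal complement. For $l\ne k$,
\[
O_j(\zeta)u_{lj}=X_j(0)e_l-\bar\zeta s_j(w_j^*u_{lj})u_j .
\]
Hence $F_l(O_1(\zeta)U_1,\dots,O_d(\zeta)U_d)$ is a polynomial in $\bar\zeta$, with mean $F_l(X_1(0),\dots,X_d(0))$. The value of $F_k$ at these frames is $a_kq(\zeta)$. Averaging \eqref{eq:opt} and using \eqref{eq:shrink} gives
\begin{equation}\label{eq:mean}
\E|q(\zeta)|\le1+2\sum_jh_j(s_jw_j).
\end{equation}

Let $\gamma=\sum_jg_j(v_j)$ and $\rho=1+1/(1+\gamma)$. Apply \eqref{eq:mean} to the normalizations of $c_ju_j+\rho s_jw_j$. Their squared lengths before normalization are $1+(\rho^2-1)s_j^2$, so
\[
\E_{|\zeta|=\rho}|q(\zeta)|\le e^{(\rho^2-1)\gamma/2}(1+2\rho^2\gamma)\le C(1+\gamma).
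\]
Cauchy's formula bounds $|q(1)|$ by $\rho/(\rho-1)=2+\gamma$ times this mean. This proves \eqref{eq:growth}.

For \eqref{eq:first}, we may scale so that $\sum_jg_j(x_j)=1$. For $|\zeta|=1$, the lengths of the vectors $u_j+\zeta\pi_jx_j$ have product at most $e^{1/2}$. By \eqref{eq:growth}, the value of $t$ on them is bounded by $C$. Now apply Cauchy's estimate to the derivative at $\zeta=0$.
\end{proof}

We next bound the sum of the multipliers from below. This is the only place where the hypothesis \eqref{eq:criterion} relates $d$ to the approximation.

\begin{proposition}\label{prop:coercive}
For every $K\ge1$ there is a constant $C_K$, depending only on $K$, such that
\[
d\ge C_K\min\{r,\|Y\|/\sigma_{\min}\}\quad\Longrightarrow\quad\sum_j\Lambda_j\succeq KA .
\]
\end{proposition}
\begin{proof}
\emph{Case 1: $d\ge C_Kr$.} Write $\Lambda=\avg_j\Lambda_j=A^{1/2}(I+\Gamma)A^{1/2}$, where $\Gamma$ is Hermitian with zero diagonal. For $y\in\CC^r$ with $y_k=0$, take $x_j=U_jy$ in \eqref{eq:first}. This gives
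\[
|e_k^*\Lambda y|^2\le\frac{Ca_k}{d}\bigl(a_k|y|^2+y^*\Lambda y\bigr)
\le\frac{Ca_k}{d}(1+\|\Gamma\|)\sum_l(a_k+a_l)|y_l|^2 .
\]
Optimizing over $y$ yields
\[
\sum_l|\Gamma_{kl}|^2\frac{a_l}{a_k+a_l}\le\frac Cd(1+\|\Gamma\|).
\]
Sum over $k$ and pair the terms $(k,l)$ and $(l,k)$. We get $\frac12\|\Gamma\|^2\le C(r/d)(1+\|\Gamma\|)$. For large $C_K$, this forces $\|\Gamma\|\le1/2$, and then $\sum_j\Lambda_j\succeq(d/2)A\succeq KA$.

\emph{Case 2: $d\ge C_K\|Y\|/\sigma_{\min}$.} The idea is that, if the multipliers had a common near-null direction, deleting a term would let the other terms gain more than was lost. Suppose that a unit vector $y$ satisfies
\[
\sum_jy^*\Lambda_jy<K\alpha,\qquad\text{where }\alpha=y^*Ay .
\]
Let $\tau=1/(100K)$ and $B(z)=I-\tau(1-z)yy^*$, a contraction for $|z|\le1$. Define
\[
f_k(z)=F_k(U_1B(z),\dots,U_dB(z)),\qquad \varphi=N-\sum_kf_k,\qquad b=\sum_k|y_k|^2f_k .
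\]
Lemma~\ref{lem:julia} applies to $\varphi$, with $\beta=\tau\sum_jy^*\Lambda_jy\le\alpha/100$. By \eqref{eq:opt}, we have $\sum_k(|f_k|-\Re f_k)\le\Re\varphi$ on the disc. Therefore
\begin{equation}\label{eq:b}
|b|\le\sum_k|y_k|^2|f_k|\le\Re b+\Re\varphi,\qquad(\Im b)^2\le2|b|\Re\varphi .
\end{equation}
Put $b_0=\Re b(0)$. Since $b(1)=\alpha$ is real and $\E[\sin(p\theta)\cot(\theta/2)]=1$ for integers $p\ge1$,
\[
\alpha-b_0=\E\bigl[\Im b(e^{\ii\theta})\cot(\theta/2)\bigr].
\]
Cauchy--Schwarz, \eqref{eq:b} and Lemma~\ref{lem:julia} give $(\alpha-b_0)^2\le4\beta(b_0+2\beta)$. It follows that $b_0\ge\alpha/2$. Another application of Cauchy--Schwarz gives
\begin{equation}\label{eq:weighted}
\sum_k|y_k||f_k(0)|\le\sqrt{N(b_0+2\beta)}\le\sqrt{2Nb_0}.
\end{equation}

We now delete column $k$. The matrix
\[
Z_k(\zeta)=B(0)(I+\zeta e_ky^*)(I-e_ke_k^*)
\]
is a contraction for $|\zeta|\le\sqrt\tau/2$. Indeed, for $x\perp e_k$,
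\[
|Z_k(\zeta)x|^2\le|x|^2+\bigl(|\zeta|^2-\tau|1+\zeta\bar y_k|^2\bigr)|y^*x|^2\le|x|^2 .
\]
Let $\psi_k(\zeta)=F(U_1Z_k(\zeta),\dots,U_dZ_k(\zeta))$. Since $N-\psi_k(0)=\varphi(0)+f_k(0)$, the first part of Lemma~\ref{lem:julia}, after rescaling, gives
\begin{equation}\label{eq:drop}
|\psi_k'(0)|\le40\sqrt K\,(2\beta+|f_k(0)|).
\end{equation}
Let $\mathcal D(Z)$ be the derivative at $\zeta=0$ of $F$ evaluated at the matrices $U_jB(0)(I+\zeta Z)$. It is linear in $Z$, and $\psi_k'(0)=\mathcal D(e_ky^*)-d\bar y_kf_k(0)$. Thus
\[
d\,b(0)=\mathcal D(yy^*)-\sum_ky_k\psi_k'(0).
\]
Also $B(0)(I+\zeta yy^*)=B(\zeta(1-\tau)/\tau)$, so $|\mathcal D(yy^*)|\le|\varphi'(0)|/\tau\le4\beta/\tau\le4K\alpha$. Together with \eqref{eq:weighted} and \eqref{eq:drop}, this shows that
\[
d\,b_0\le4K\alpha+40\sqrt K\bigl(2\beta\sqrt r+\sqrt{2Nb_0}\bigr).
\]
Divide by $b_0\ge\alpha/2\ge\sigma_{\min}^2/2$ and use $\sqrt r\le\|Y\|/\sigma_{\min}$. The result is $d\le90K\|Y\|/\sigma_{\min}$, a contradiction if $C_K>90K$.
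\end{proof}

\section{Symmetric approximations to complex symmetric tensors}\label{sec:main}
From now on $T$ is symmetric. We use Banach's theorem in the following form.

\begin{theorem}[\cite{banach}]\label{thm:banach}
The spectral norm of a symmetric multilinear form $t$ on a finite-dimensional Hilbert space equals the maximum of $|t(x,\dots,x)|$ over unit vectors $x$.
\end{theorem}

Table~\ref{tab} lists the extensions proved below. Sections~\ref{sec:spread} and \ref{sec:term} prepare the positive results, which are in Section~\ref{sec:results}. The counterexamples are in Section~\ref{sec:counter}.

\begin{table}[ht]
\footnotesize
\caption{Optimal approximations $Y\in\CON_r$ to $T\in S^d(\CC^n)$.}\label{tab}
\begin{tabular}{l|l}
\textbf{Range}&\textbf{Conclusion}\\ \hline
$d\ge C_0r$&Every optimal $Y$ is symmetric (Thm.~\ref{thm:exact})\\
$d\ge C_0\|Y\|/\sigma_{\min}$&This $Y$ is symmetric (Thm.~\ref{thm:exact})\\
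All $d\ge3$ and $r\le n$&$G_r(T)\le(1+C/d)\,G_r^{\rm sym}(T)$ (Thm.~\ref{thm:loss})\\
$d\ge C_1$ and $n\ge r\ge C_1d^2$&For some $T$, no optimal $Y$ is symmetric (Thm.~\ref{thm:counter})
\end{tabular}
\end{table}

\subsection{Symmetric forms at non-parallel vectors}\label{sec:spread}
The next lemma quantifies the rigidity results of \cite{hubener,carando}. Its proof starts from the two-vector decomposition used in those papers. The lemma is false over $\mathbb R$, where any coplanar unit vectors can attain the spectral norm \cite{carando}.

\begin{lemma}\label{lem:spread}
Let $t$ be a symmetric $d$-linear form of spectral norm at most one on a complex Hilbert space. For unit vectors $u_1,\dots,u_d$,
\[
|t(u_1,\dots,u_d)|\le\exp\bigl(-cd\,\avg_{i,j}(1-|\langle u_i,u_j\rangle|)\bigr).
\]
\end{lemma}
\begin{proof}
First let $d=3$, and let $u,v,w$ be unit vectors with $u,v$ not parallel. After a change of phase, $u,v=\cos(\theta/2)e\pm\sin(\theta/2)f$, where $e,f$ are orthonormal and $\cos\theta=|\langle u,v\rangle|$. Put $x,y=(e\pm f)/\sqrt2$. Then
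\begin{equation}\label{eq:two}
\begin{aligned}
t(x,y,w)&=\tfrac12\bigl(t(e,e,w)-t(f,f,w)\bigr),\\
t(u,v,w)&=\cos\theta\;t(e,e,w)+(1-\cos\theta)\,t(x,y,w).
\end{aligned}
\end{equation}
Parseval's identity for $t(x+\zeta y,x+\zeta y,x+\zeta y)$ on $|\zeta|=1$ gives
\[
9|t(x,x,y)|^2+9|t(x,y,y)|^2\le8 .
\]
Hence $|t(x,y,w)|\le\sqrt{8/9}$ if $w$ lies in the span of $u,v$. Taking $w=u$ in \eqref{eq:two} shows that $|t(u,u,v)|\le1-c(1-|\langle u,v\rangle|)$ for all unit $u,v$.

For general $w$, one of $|\langle e,w\rangle|$ and $|\langle f,w\rangle|$ is at most $2^{-1/2}$. The bound just proved and the first line of \eqref{eq:two} give $|t(x,y,w)|\le1-c$. The second line then gives
\[
|t(u,v,w)|\le1-c(1-|\langle u,v\rangle|).
\]
Consequently, inserting $u,v,w$ into a symmetric form of any order multiplies its spectral norm by at most this factor. Insert $\lfloor d/3\rfloor$ disjoint triples of the $u_j$ in succession. A random choice of triples shows that the corresponding quantities $1-|\langle u,v\rangle|$ can be made to sum to at least $\lfloor d/3\rfloor\avg_{i,j}(1-|\langle u_i,u_j\rangle|)$.
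\end{proof}

\subsection{An estimate for a single term}\label{sec:term}
Return to an optimal approximation $Y$. For each $k$, choose the phases of its factors to maximize $|\sum_ju_{kj}|$. Multiplying all of them by a further common phase restores the original rank-one term. We take the multipliers $\Lambda_j$ corresponding to these choices.

Fix $k$ and use the notation \eqref{eq:local}. Put $m=\avg_ju_j$ and $D_{ij}=u_i-u_j$. The choice of phases gives
\begin{equation}\label{eq:phase}
m^*u_j\ge0\ \text{ for all }j,\qquad |m|\ge\avg_{i,j}|u_i^*u_j| .
\end{equation}
The first statement follows by varying one phase. For the second, compare with the phases that align all vectors with $u_i$, and average over $i$. Define
\begin{gather*}
\delta^2=\avg_{i,j}|D_{ij}|^2=2-2|m|^2,\qquad \eta^2=\avg_{i,j}h_j(D_{ij}),\\
R=2\avg_{i,j}\Re\bigl(1-t[j\leftarrow u_i]\bigr).
\end{gather*}
The first two quantities measure the asymmetry of the term. The third measures the loss from copying one of its factors into another mode.

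\begin{proposition}\label{prop:term}
If $d$ exceeds an absolute constant, then
\begin{equation}\label{eq:term}
R+\frac cd\bigl(1-|t(m,\dots,m)|\bigr)\le\frac34\eta^2+\frac Cd\min\Bigl\{\delta^2,\frac1d\Bigr\}.
\end{equation}
\end{proposition}
\begin{proof}
Put $s=d(\delta^2+\eta^2)$ and $g=\avg_jg_j$. Since $h_j(u_j)=1$, we have $g_j(u_i)=g_j(D_{ij})\le3|D_{ij}|^2+2h_j(D_{ij})$. Averaging and convexity give
\begin{equation}\label{eq:gsum}
\sum_ig(u_i)\le3s,\qquad\sum_jg_j(m)\le3s .
\end{equation}
For $0<\tau\le1$, introduce the Hilbert norm $|x|_\tau^2=|x|^2+\tau g(x)$. If $|x|=1$ and $d\ge4$, then \eqref{eq:growth} and Bernoulli's inequality yield
\[
|t(x,\dots,x)|\le C(1+dg(x))^2\le C\tau^{-2}(1+\tau g(x))^{d/2}.
\]
By Theorem~\ref{thm:banach}, applied in the new norm,
\begin{equation}\label{eq:hilbert}
|t(x_1,\dots,x_d)|\le C\tau^{-2}\prod_j|x_j|_\tau .
\end{equation}

\emph{Case 1: $s$ is large.} Take $\tau=1/(1+s)$. By \eqref{eq:gsum}, $|u_j|_\tau\le2$ and $\prod_j|u_j|_\tau\le e^{3/2}$. In the new norm, the sine of the angle between the lines through $u_i$ and $u_j$ is $\min_z|u_i-zu_j|_\tau/|u_i|_\tau$. This is at least half the Euclidean sine. One minus the new cosine is therefore at least $(1-|u_i^*u_j|)/8$. Also, $\delta^2\le4\avg_{i,j}(1-|u_i^*u_j|)$ by \eqref{eq:phase}. Lemma~\ref{lem:spread} and \eqref{eq:hilbert} now give $1\le C(1+s)^2e^{-cd\delta^2}$, or
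\[
d\delta^2\le C\log(2+s).
\]
Since $t[j\leftarrow u_i]=u_j^*u_i+t[j\leftarrow\pi_ju_i]$, equations \eqref{eq:first} and \eqref{eq:gsum} give
\[
dR=d\delta^2-2\Re\sum_jt[j\leftarrow\pi_jm]\le C\log(2+s)+C\sqrt s .
\]
Hence there is an absolute constant $s_0\ge2$ such that $s>s_0$ implies $d\delta^2\le s/2$ and $dR\le s/4$. In this case $d\eta^2\ge s/2\ge1$ and $R\le\eta^2/2$. This proves \eqref{eq:term} for any $c\le1/4$.

\emph{Case 2: $s\le s_0$.} We use the Hilbert norm with $\tau=1$, denoted by $|\cdot|_g$. Put $\xi_j=u_j-m$. For large $d$,
\begin{equation}\label{eq:xi}
|m|^2\ge\tfrac12,\qquad |m|_g,\,|u_j|_g\le C,\qquad\sum_j|\xi_j|_g^2\le4s .
\end{equation}
For $0\le\lambda\le1$, let $v_l=m+\lambda\xi_l$. For $i\ne j$, let $t_{ij}^\lambda$ be the bilinear form obtained by inserting all $v_l$ with $l\notin\{i,j\}$ into $t$. We claim that
\begin{equation}\label{eq:bilinear}
|t^\lambda_{ij}(x,y)|\le C[x][y],\qquad\text{where }[x]=|m^*x|+d^{-1/2}|x|_g .
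\end{equation}

To prove this, let $J$ be a set of at least $d/3$ indices. Let $\chi$ be a symmetric $(|J|+1)$-linear form of spectral norm at most one with respect to $|\cdot|_g$. Expand one $v_l$ as $m+\lambda\xi_l$, interchange $m$ and $x$ by symmetry, and sum over $l\in J$. This gives
\begin{equation}\label{eq:swap}
|J|\,\chi\bigl(x,(v_l)_{l\in J}\bigr)
=\frac{\partial}{\partial\zeta}\Big|_{\zeta=0}\Bigl[\chi\bigl(m,(v_l+\zeta x)_{l\in J}\bigr)+\lambda\chi\bigl(x,(v_l+\zeta\xi_l)_{l\in J}\bigr)\Bigr].
\end{equation}
By convexity, $|v_l|\le1$ and $\sum_lg(v_l)\le3s_0$. Thus, for any vectors $w_l$,
\begin{equation}\label{eq:product}
\prod_{l\in J}|v_l+w_l|_g\le C\exp\sum_{l\in J}\bigl(|v_l^*w_l|+|w_l|_g^2\bigr).
\end{equation}
By \eqref{eq:xi}, $\sum_l|v_l^*x|\le Cd[x]$. So the product is bounded when $x\neq0$, $w_l=\zeta x$ and $|\zeta|=1/(d[x])$. Next, the numbers $u_l^*\xi_l=1-u_l^*m$ are non-negative and sum to $\sum_l|\xi_l|^2$. Since $v_l^*\xi_l=u_l^*\xi_l-(1-\lambda)|\xi_l|^2$, the product is also bounded when $w_l=\zeta\xi_l$ and $|\zeta|=1$.

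Cauchy's estimate therefore bounds the right side of \eqref{eq:swap} by $C(d[x]+|x|_g)$. It follows that $|\chi(x,(v_l)_{l\in J})|\le C[x]$. In other words, inserting $x$ and $(v_l)_{l\in J}$ into a symmetric form multiplies its spectral norm by at most $C[x]$. Split the indices outside $\{i,j\}$ into two such sets, one for $x$ and one for $y$. Together with \eqref{eq:hilbert}, this proves \eqref{eq:bilinear}.

Now write $u_i=\gamma_im+u_i'$ with $m^*u_i'=0$. By \eqref{eq:phase} and \eqref{eq:xi}, we have $0\le\gamma_i\le2$ and $[u_i']\le Cd^{-1/2}$. For $i\ne j$, it follows that
\[
1=t^1_{ij}(u_i,u_j)=\gamma_i\gamma_j\,t^1_{ij}(m,m)+O(d^{-1/2}).
\]
Hence $\Re t^1_{ij}(m,m)\ge1/8$ for large $d$. Write $D=D_{ij}=\gamma m+D'$, where $\gamma=\gamma_i-\gamma_j$ is real and $[D']\le Cd^{-1/2}|D|_g$. By \eqref{eq:bilinear} and $[D]^2\le2\gamma^2+2|D|_g^2/d$,
\[
-\Re t^1_{ij}(D,D)\le-\frac{\gamma^2}8+\frac{C|\gamma||D|_g}{\sqrt d}+\frac{C|D|_g^2}{d}
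\le-\frac{[D]^2}{32}+\frac{C|D|_g^2}{d}.
\]
Symmetry gives $t^1_{ij}(D_{ij},D_{ij})=t[j\leftarrow u_i]+t[i\leftarrow u_j]-2$. Averaging, with zero contribution from $i=j$, and using \eqref{eq:xi}, we obtain
\begin{equation}\label{eq:R}
R+\frac1{32}\avg_{i,j}[D_{ij}]^2\le\frac Cd(\delta^2+\eta^2).
\end{equation}
Finally, $\xi_i=\avg_jD_{ij}$, so
\[
\frac{\partial}{\partial\lambda}t(v_1,\dots,v_d)=\frac1d\sum_{i\ne j}t^\lambda_{ij}(D_{ij},v_j)
=-\frac{\lambda}{2d}\sum_{i\ne j}t^\lambda_{ij}(D_{ij},D_{ij}).
\]
Integrating and using \eqref{eq:bilinear} gives $|1-t(m,\dots,m)|\le Cd\avg_{i,j}[D_{ij}]^2$. Substitute this into \eqref{eq:R}. Since $\delta^2\le s_0/d$ and $d$ is large, \eqref{eq:term} follows.
\end{proof}

\subsection{Main results}\label{sec:results}
We now sum \eqref{eq:term} over the terms of $Y$, restoring the index $k$. Put
\[
M=\avg_jU_j,\qquad\mathcal E=\avg_{i,j}\tr\bigl((U_i-U_j)\Lambda_j(U_i-U_j)^*\bigr).
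\]
Equation~\eqref{eq:right} gives $\sum_ka_kR_k=\mathcal E$, and \eqref{eq:left} gives $\sum_ka_k\eta_k^2\le\mathcal E$. Hence there are absolute constants $c_*,C_*>0$ such that, for large $d$,
\begin{equation}\label{eq:key}
\frac14\mathcal E+\frac{c_*}d\Bigl(N-\sum_k|F_k(M,\dots,M)|\Bigr)
\le\frac{C_*}d\sum_ka_k\min\Bigl\{\delta_k^2,\frac1d\Bigr\}.
\end{equation}
Both terms on the left are non-negative, the second because $M$ is a contraction. Each of the two entries in the minimum yields a theorem.

\begin{theorem}\label{thm:exact}
There is an absolute constant $C_0$ with the following property. Let $Y$ be an optimal approximation in $\CON_r$ to a non-zero $T\in S^d(\CC^n)$, with smallest non-zero coefficient $\sigma_{\min}$. If
\[
d\ge C_0\min\{r,\ \|Y\|/\sigma_{\min}\},
\]
then $Y=\sum_k\sigma_kv_k^{\otimes d}$ with orthonormal vectors $v_k$. In particular, this holds for every optimal approximation if $d\ge C_0r$. It also holds if the non-zero coefficients of $Y$ lie within a factor $L$ of each other and $d\ge C_0L\sqrt r$.
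\end{theorem}
\begin{proof}
Fix $K>\max\{1,8C_*\}$. Choose $C_0$ so that both \eqref{eq:key} and Proposition~\ref{prop:coercive} apply. Let $\Xi_i=U_i-M$. Since $\sum_i\Xi_i=0$, expanding the definition of $\mathcal E$ gives
\begin{align*}
\mathcal E&=\avg_{i,j}\tr(\Xi_i\Lambda_j\Xi_i^*)+\avg_j\tr(\Xi_j\Lambda_j\Xi_j^*)\\
&\ge\frac Kd\avg_i\tr(\Xi_iA\Xi_i^*)=\frac K{2d}\sum_ka_k\delta_k^2 .
\end{align*}
On the other hand, \eqref{eq:key} gives $\mathcal E\le(4C_*/d)\sum_ka_k\delta_k^2$. Every $\delta_k$ must therefore vanish, so $U_1=\dots=U_d$. The last assertion follows from $\|Y\|\le L\sqrt r\,\sigma_{\min}$.
\end{proof}

\begin{theorem}\label{thm:loss}
There is an absolute constant $C$ such that, for all $d\ge3$, $r\le n$ and $T\in S^d(\CC^n)$,
\[
G_r^{\rm sym}(T)\le G_r(T)\le\Bigl(1+\frac Cd\Bigr)G_r^{\rm sym}(T).
\]
\end{theorem}
\begin{proof}
Only the upper bound for $T\neq0$ needs proof. Recall that $N=G_r(T)$. For every contraction $X$, Cauchy--Schwarz gives
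\[
\sum_k|F_k(X,\dots,X)|\le\bigl(N\,G_r^{\rm sym}(T)\bigr)^{1/2}.
\]
For large $d$ and $X=M$, the left side is at least $(1-C/d)N$ by \eqref{eq:key}. This proves the claim for all $d$ above an absolute constant. For the remaining orders, apply the classical polarization inequality \cite{dineen} to $F$ on the space of matrices with the operator norm. It states that $N\le(d^d/d!)\max_X|F(X,\dots,X)|$, with the maximum over contractions. Thus $G_r(T)\le(d^d/d!)^2G_r^{\rm sym}(T)$, and enlarging $C$ covers these orders.
\end{proof}

\subsection{Failure of symmetry at quadratic rank}\label{sec:counter}
We first construct a tensor whose symmetric optimizers contain a copy of the unitary group $U(2)$. We then perturb it so that it pays to use different elements of this group in different modes.

Let $n=r$, index coordinates by $\mathbb Z/r\mathbb Z$, and put
\[
\omega=e^{2\pi\ii/r},\qquad f_1=r^{-1/2}(\omega^k)_k,\qquad f_2=r^{-1/2}(1)_k .
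\]
Let $Q=f_1f_1^*+f_2f_2^*$ and $P=I-Q$. The projection $P$ is circulant. Its diagonal entries equal $\rho=1-2/r$, and its other entries have modulus at most $2/r$. Define
\[
T_0(x_1,\dots,x_d)=\sum_k\prod_{j=1}^d(Px_j)_k,\qquad\sigma=\sum_k(P_{kl})^d .
\]
The number $\sigma$ is real and independent of $l$, with $|\sigma-\rho^d|\le r(2/r)^d$. In particular, it is positive in the range considered below. Let $\mathcal W$ be the group of unitary matrices $X$ with $PX=P$. Such a matrix fixes the range of $P$ and acts on the span of $f_1,f_2$ by an arbitrary unitary matrix $W=(f_a^*Xf_b)_{a,b}$. For $X_1,\dots,X_d\in\mathcal W$,
\begin{equation}\label{eq:flat}
T_0(X_1e_l,\dots,X_de_l)=\sigma\qquad\text{for every }l.
\end{equation}

\begin{lemma}\label{lem:base}
There is an absolute constant $C_1$ such that the following statements hold for $d\ge C_1$ and $r\ge C_1d^2$.
\begin{enumerate}
\item $G_r^{\rm sym}(T_0)=r\sigma^2$. Up to permutations and phases of the columns, the maximizing frames are exactly the elements of $\mathcal W$.
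\item For any contractions $X_1,\dots,X_d$, any $r-1$ of the terms in $\Phi_{T_0}(X_1,\dots,X_d)$ sum to at most $r\sigma^2-1/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X$ be unitary and $Z=PX$. All rows and columns of $Z$ have length at most one, so its entries of modulus greater than $2^{-1/2}$ lie in distinct rows and columns. Permute the columns of $X$ and change their phases so that
\[
|Z_{kl}|\le2^{-1/2}\quad(k\ne l),\qquad Z_{ll}\ge0 .
\]
Put $E=Z-P$, and let $\epsilon_l\le2$ be the length of its $l$th row. Then $PE=E$ and
\begin{equation}\label{eq:EE}
EE^*=-EP-PE^* .
\end{equation}
With $\beta_l=\Re(EQ)_{ll}$, it follows that
\[
Z_{ll}=\rho+\beta_l-\epsilon_l^2/2,\qquad|\beta_l|\le\epsilon_l\sqrt{2/r},\qquad\sum_l\beta_l=0 .
\]
By increasing $C_1$, we can make $d(1-\rho)$ and $d|\beta_l|$ as small as we wish. Since $0\le Z_{ll}\le\rho+\beta_l$, Taylor's formula gives
\begin{equation}\label{eq:row}
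\begin{aligned}
Z_{ll}^{2d}&\le(\rho+\beta_l)^{2d-1}Z_{ll}\le(\rho+\beta_l)^{2d}-\epsilon_l^2/3\\
&\le\rho^{2d}+2d\rho^{2d-1}\beta_l+3d^2\beta_l^2-\epsilon_l^2/3\\
&\le\rho^{2d}+2d\rho^{2d-1}\beta_l-\epsilon_l^2/4 .
\end{aligned}
\end{equation}

Write $\Phi_{T_0}(X,\dots,X)=\sum_lZ_{ll}^{2d}+\Psi(Z)$, where
\[
\Psi(Z)=\sum_l\bigl(2Z_{ll}^d\Re c_l+|c_l|^2\bigr),\qquad c_l=\sum_{k\ne l}Z_{kl}^d .
\]
The bounds on entries and column lengths hold along the segment $P+\lambda E$, $0\le\lambda\le1$. On this segment, the $p$th derivative of $c_l$ has modulus at most $d^p2^{1-d/2}|Ee_l|^p$ for $p=0,1,2$. So the second derivative of $\Psi$ is at most $Cd^22^{-d/2}\|E\|^2$. Its first derivative at $\lambda=0$ is $\Re\tr(HE)$, where
\[
H_{ll}=2d\rho^{d-1}(\sigma-\rho^d),\qquad H_{lk}=2d\sigma(P_{kl})^{d-1}\quad(k\ne l).
\]
The matrix $H$ is Hermitian and circulant, with operator norm at most $Cdr(2/r)^{d-1}$. It commutes with $P$, so \eqref{eq:EE} gives $\Re\tr(HE)=-\frac12\tr(HEE^*)$. Thus $\Psi(Z)\le\Psi(P)+\|E\|^2/8$ for large $C_1$. Summing \eqref{eq:row}, we obtain
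\[
\Phi_{T_0}(X,\dots,X)\le r\sigma^2-\|E\|^2/8 .
\]
Together with \eqref{eq:flat}, this proves (1).

For (2), let $b_l(X)=\sum_k|Z_{kl}|^d\le1$. Since $\sum_{k\ne l}|P_{kl}|^2\le\|Q\|^2=2$, where the sum is over both indices,
\[
\sum_l\bigl(b_l(X)^2-Z_{ll}^{2d}\bigr)\le2^{2-d/2}(2\|E\|^2+4).
\]
Each summand on the left is non-negative. Fix $l_0$ and sum \eqref{eq:row} over $l\ne l_0$. As $\rho^{2d}+2d\rho^{2d-1}\beta_{l_0}\ge1/2$, we get
\[
\sum_{l\ne l_0}Z_{ll}^{2d}\le r\rho^{2d}-\frac12-\frac14\sum_{l\ne l_0}\epsilon_l^2 .
\]
Now use $\|E\|^2\le4+\sum_{l\ne l_0}\epsilon_l^2$ and $r|\sigma^2-\rho^{2d}|\le2r^2(2/r)^d$. For large $C_1$, these estimates give $\sum_{l\ne l_0}b_l(X)^2\le r\sigma^2-1/3$. Since $l_0$ was arbitrary, this holds for every unitary $X$, without reordering its columns. By H\"older's inequality and the arithmetic-geometric mean inequality,
\[
|T_0(X_1e_l,\dots,X_de_l)|^2\le\prod_jb_l(X_j)^{2/d}\le\avg_jb_l(X_j)^2 .
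\]
This proves (2) for unitary matrices. It extends to contractions as in Section~\ref{sec:notation}.
\end{proof}

For a tensor $S$, put $L_S(X_1,\dots,X_d)=\Re\sum_lS(X_1e_l,\dots,X_de_l)$.

\begin{lemma}\label{lem:pert}
If $r>d\ge6$, there are $S\in S^d(\CC^r)$ and $X_1,\dots,X_d\in\mathcal W$ such that
\[
L_S(X_1,\dots,X_d)>\max_{X\in\mathcal W}L_S(X,\dots,X).
\]
\end{lemma}
\begin{proof}
Consider the linear forms $y_a(x)=\sqrt r\,f_a^*x$, for $a=1,2$, and
\[
\ell(x)=x_0-(1+\bar\omega)x_1+\bar\omega x_2,\qquad
\ell'(x)=x_0-(1+\omega)x_{-1}+\omega x_{-2}.
\]
Both $\ell$ and $\ell'$ vanish on $f_1$ and $f_2$. So, for $X\in\mathcal W$,
\[
y_a(Xe_l)=W_{a1}\omega^{-l}+W_{a2},\qquad\ell(Xe_l)=\ell(e_l),\qquad\ell'(Xe_l)=\ell'(e_l).
\]
The last two values equal one at $l=0$, and at least one of them vanishes at every other $l$. The polynomial
\[
p(z,w)=(1-z)\bigl(1-\tfrac12w^3-\tfrac12w^{d-3}\bigr)=\sum_{a,b}p_{ab}z^aw^b
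\]
has degree $d-2$. For $K>0$, define $S$ by its homogeneous polynomial
\[
S(x,\dots,x)=\frac Kr\,y_2(x)^d-\sum_{a,b}p_{ab}\,y_1(x)^ay_2(x)^b\,\ell(x)\,\ell'(x)^{d-1-a-b}.
\]
Since $r>d$, summing over the roots of unity gives
\[
L_S(X,\dots,X)=K\Re(W_{22}^d)-\Re p(W_{11}+W_{12},W_{21}+W_{22}).
\]
If $W_{22}^d=1$, then $W=\diag(z,w)$ with $|z|=1$ and $w^d=1$. In this case
\[
\Re p(z,w)=(1-\Re z)(1-\Re w^3)\ge0 .
\]
Compactness of $U(2)$ therefore gives $\max_{\mathcal W}L_S(X,\dots,X)\le K+o(1)$ as $K\to\infty$.

Now let $X_j$ correspond to $\diag(z_j,w_j)$, where $z_1=e^{-\ii\pi/4}$, $w_1=\ii$, $w_2=-\ii$, and all other $z_j,w_j$ equal one. The first part of $S$ contributes $K\prod_jw_j=K$. In the second part, only $l=0$ contributes. There, polarization replaces $z^aw^b$ by the average of $\prod_{j\in I}z_j\prod_{j\in J}w_j$ over disjoint sets $I,J$ of sizes $a,b$. Hence $(1-z)w^b$ is replaced by
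\[
\frac{1-z_1}{d}\Bigl(1-\frac{b(1+\ii)}{d-1}\Bigr),
\]
and $p$ is replaced by $(1-z_1)(1+\ii)/(2d-2)$. Consequently
\[
L_S(X_1,\dots,X_d)=K+\frac{\sqrt2-1}{2(d-1)}.
\]
Taking $K$ large proves the lemma.
\end{proof}

\begin{theorem}\label{thm:counter}
There is an absolute constant $C_1$ such that, whenever $d\ge C_1$ and $n\ge r\ge C_1d^2$, some $T\in S^d(\CC^n)$ has no symmetric optimal approximation in $\CON_r$. Moreover, $T$ can be chosen so that all $r$ coefficients of every optimal approximation lie in $[1/2,2]$.
\end{theorem}
\begin{proof}
First let $n=r$. Take $S$ and $X_j$ from Lemma~\ref{lem:pert}, and let $T=T_0+\varepsilon S$ with $\varepsilon>0$. By \eqref{eq:flat},
\[
G_r(T)\ge r\sigma^2+2\varepsilon\sigma L_S(X_1,\dots,X_d).
\]
As $\varepsilon\to0$, every limit point of frames attaining $G_r^{\rm sym}(T)$ attains $G_r^{\rm sym}(T_0)$. Permutations and phases of the columns do not affect $\Phi_T$. Expanding $\Phi_T$ in $\varepsilon$ and using Lemma~\ref{lem:base}(1) therefore gives
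\[
G_r^{\rm sym}(T)\le r\sigma^2+2\varepsilon\sigma\max_{X\in\mathcal W}L_S(X,\dots,X)+o(\varepsilon).
\]
Thus $G_r^{\rm sym}(T)<G_r(T)$ for small $\varepsilon$.

By Lemma~\ref{lem:base}(2), each squared coefficient of an optimal approximation is at least $1/3-O(\varepsilon)$. It is at most $1+O(\varepsilon)$, because $T_0$ has spectral norm at most one. This proves the coefficient bounds for small $\varepsilon$.

For $n>r$, extend $T$ by zeros. The first $r$ rows of a frame form a contraction. Hence both gains are unchanged, and the same coefficient bounds apply.
\end{proof}

For $r=\lceil C_1d^2\rceil$, these non-symmetric optimal approximations satisfy $\|Y\|/\sigma_{\min}\le4\sqrt r\le Cd$. The condition $d\ge C_0\|Y\|/\sigma_{\min}$ in Theorem~\ref{thm:exact} is therefore sharp up to the value of $C_0$.

\section{Conclusions}
Over the complex numbers, Banach's theorem extends to completely orthogonal approximations of rank $r$ in every dimension, provided that the order is at least a constant multiple of $r$. For approximations with comparable coefficients, symmetry persists up to rank of order $d^2$, and this order is optimal. At all ranks, the relative loss in gain from imposing symmetry is $O(1/d)$. It remains open whether $r\le cd^2$ suffices without any condition on the coefficients, and which small orders admit an exact result.

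\end{document}
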